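# A Short Proof of the Klein–Ravi Bound for Node-Weighted Steiner Trees

Claude

*Autonomous unpublished manuscript*

Klein and Ravi showed that a minimum-cost Steiner tree on $k\ge 2$ terminals, in an undirected graph with nonnegative node and edge costs, can be approximated in polynomial time within a factor of $2\ln k$. We prove this theorem by a one-paragraph charging argument followed by a telescoping sum. The proof uses no spider decomposition, no contraction, and no linear program. It extends to their theorem on proper cut families. A separate short argument gives the factor $\ln k+3$ for Steiner trees.

## 1. Introduction

The node-weighted Steiner tree problem asks for the cheapest way to connect $k$ given nodes of a network when both nodes and edges must be paid for. It contains set cover, so for no fixed $\varepsilon>0$ can it be approximated in polynomial time within $(1-\varepsilon)\ln k$ unless $P=NP$ [3]. Klein and Ravi [8] showed that a greedy algorithm, adapted from a heuristic of Rayward-Smith and Clare [11], achieves $2\ln k$.

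The heart of their theorem is that, while $m$ pieces remain to be connected, some of them can be joined at a cost per piece of at most $1/m$ times the optimum. Klein and Ravi contract the pieces, decompose what remains of an optimal tree into node-disjoint *spiders* by induction, and average over the spiders. Guha and Khuller [5] use richer decompositions to lower the leading constant to $1.35+\varepsilon$.

A second line of proofs uses linear programming. Guha, Moss, Naor, and Schieber [6] compare the greedy algorithm with the fractional optimum. Bateni, Hajiaghayi, and Liaghat [1] grow a *disk* of dual variables around each piece, show that the growth stops at a tight node on the boundary of several disks, and express the dual load on that node in terms of distances. More recently, Koutsoutis, Lerner, Levin, and Yu [9] obtained an expected ratio of $O(\log k)$ by randomized rounding.

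In this paper we prove the key inequality directly. Each remaining terminal receives a budget equal to the best cost per terminal available to the greedy algorithm. It spends this budget on tolls along one path of the optimal solution. If a node collected more than its cost, the terminals paying it would have offered the algorithm a better choice. Hence the budgets sum to at most the optimum.

The closest earlier arguments are those of [1, 6]. Our budget corresponds to the disk radius of [1], and the quantity "budget minus distance" appears there and in dual fitting for facility location [7]. Our contribution is to make the payments along a single, arbitrary path per terminal. There is then no dual solution to construct, and nothing to prove about how disks or paths meet. The greedy rule and the final summation follow [8]. Keeping one representative terminal in place of a contracted tree is also a known device [2, 12].

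### Preliminaries

Let $G$ be an undirected graph with nonnegative costs on nodes and edges, and let $A$ be a set of $k$ nodes, the *terminals*, all in one component. Write $c(H)$ for the total cost of a subgraph $H$. A *Steiner tree* is a connected subgraph containing $A$; cycles can be removed at no cost. Let $OPT$ be the least cost of a Steiner tree. The case $k=1$ is trivial.

**Theorem 1.1** (Klein and Ravi [8]). *Given an undirected graph with nonnegative node and edge costs and $k\ge2$ terminals in one component, a Steiner tree of cost at most $2\ln k\cdot OPT$ can be found in deterministic polynomial time.*

We may assume that only nodes have costs: subdivide each edge and move its cost to the new node. In translating a solution back, any new node that is a leaf is discarded.

Let $d(t,v)$ be the least cost of a path from $t$ to $v$, **counting every node of the path except $v$**. In particular $d(v,v)=0$. If there is no path, $d(t,v)=\infty$.

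Sections 2–4 contain the whole proof of Theorem 1.1. Sections 5 and 6 are supplements, treating more general connectivity requirements and the leading constant.

## 2. The Algorithm

The algorithm keeps a set $R$ of remaining terminals, initially $A$. The graph and its costs never change. While $|R|\ge2$, it chooses a node $v$ and a set $S\subseteq R$ with $|S|\ge2$ that minimize

$$\frac{c(v)+\sum_{t\in S}d(t,v)}{|S|}. \tag{1}$$

Call the minimum value $r$. The algorithm buys a cheapest path from each member of $S$ to $v$, at a total cost of at most $r|S|$. It then deletes all but one member of $S$ from $R$.

Every deleted terminal stays connected by bought paths to some member of $R$. So when $|R|=1$, the bought paths form a Steiner tree. For fixed $v$ and $|S|$, the best $S$ consists of the members of $R$ with the smallest values of $d(t,v)$. Thus each of the at most $k-1$ iterations takes polynomial time.

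## 3. Paying Tolls

**Lemma 3.1.** *Let $R$ be a set of at least two nodes, and let $r$ be the minimum of (1). If a subgraph $H$ contains a path from each node of $R$ to another node of $R$, then $r|R|\le c(H)$.*

*Proof.* For each $t\in R$, fix a simple path in $H$ from $t$ to another node $t'\in R$. Give $t$ a budget of $r$ and let it walk along this path. At each node $v$, starting with $t$ itself, it pays $c(v)$, or all it has left if that is less. Taking $v=t'$ and $S=\{t,t'\}$ in (1) shows that the path costs at least $2r$. So every budget is spent, and the nodes of $H$ collect $r|R|$ in total.

It remains to show that no node $v$ collects more than $c(v)$. Let $S$ be the set of walkers that pay $v$ a positive amount. If $|S|\le1$, the claim is immediate. Otherwise, each $t\in S$ has paid in full for every node before $v$ on its path, and so arrives with at most $r-d(t,v)$. Hence $v$ collects at most

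$$r|S|-\sum_{t\in S}d(t,v)\le c(v),$$

where the inequality holds because $r$ is the minimum of (1). ∎

## 4. The Performance Guarantee

*Proof of Theorem 1.1.* Suppose an iteration reduces $|R|$ from $m$ to $m'$. Lemma 3.1, applied to an optimal Steiner tree, gives $r\le OPT/m$. Also $|S|\le 2(|S|-1)=2(m-m')$. Since $1-x\le\ln(1/x)$ for $x>0$, the iteration costs at most

$$r|S|\;\le\;2\Bigl(1-\frac{m'}{m}\Bigr)OPT\;\le\;2(\ln m-\ln m')\,OPT. \tag{2}$$

As $|R|$ falls from $k$ to $1$, these bounds sum to $2\ln k\cdot OPT$. ∎

## 5. General Network-Design Problems

Lemma 3.1 does not require $H$ to be connected, so it also yields the more general theorem of [8]. Following Goemans and Williamson [4], call a 0–1 function $f$ on the subsets of the node set $V$ *proper* if

- $f(U)=f(V\setminus U)$ for all $U$, and
- $f(U\cup W)=0$ whenever $U$ and $W$ are disjoint and $f(U)=f(W)=0$.

A set $U$ is *active* if $f(U)=1$, and the terminals are the active singletons. A subgraph is *feasible* if it has an edge leaving every active set.

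**Theorem 5.1** (Klein and Ravi [8]). *Let $G$ be an undirected graph with nonnegative node and edge costs. Let $f$ be a proper function, computable in polynomial time, with $k\ge2$ terminals. If a feasible subgraph exists, then one of cost at most $2\ln k$ times the minimum can be found in polynomial time.*

*Proof.* The existence of a feasible subgraph gives $f(\emptyset)=0$. A subgraph is feasible exactly when it contains all terminals and has no active component. Necessity is clear. For sufficiency, a set that no edge of the subgraph leaves is a disjoint union of components and nonterminal singletons, and so is inactive.

By this criterion we may again subdivide the edges, letting $f$ ignore the new nodes. We may also make the terminals free, since every solution contains them and $2\ln k\ge1$.

Maintain a subgraph $F$, initially the terminals with no edges. While $F$ has an active component, let $R$ consist of one node from each active component. Minimize (1), add the resulting paths to $F$, and reset the costs of their nodes to zero.

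To apply Lemma 3.1, let $H$ be the union of $F$ and an optimal solution. Its current cost is at most the optimum $OPT$. Let $C$ be an active component of $F$, and let $K$ be the component of $H$ containing it. Since $H$ is feasible, $K$ and $V\setminus K$ are inactive. But $V\setminus C$ is active, so $K\setminus C$ is active. This set is a disjoint union of components of $F$ and nonterminal singletons, so it contains another active component of $F$. Thus $|R|\ge2$, and the lemma gives $r\le OPT/|R|$.

An iteration lowers the number of active components from $m$ to at most $m-|S|+1$. Let $m'$ be the new number, or $1$ if none remain. Then $|S|\le2(m-m')$, so (2) holds and telescopes as before. ∎

## 6. A Smaller Constant for Many Terminals

For Steiner trees, a different algorithm improves on $2\ln k$ once $k\ge21$. It applies Zelikovsky's relative greedy method [13] to paths with one prepaid node. Such paths were used in the online setting by Naor, Panigrahi, and Singh [10]. We are not aware of an earlier statement of the resulting bound.

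**Theorem 6.1.** *Under the hypotheses of Theorem 1.1, a Steiner tree of cost at most $(\ln k+3)\,OPT$ can be found in polynomial time.*

*Proof.* As above, make the terminals free. For a node set $X\supseteq A$, give each pair $s,t$ of terminals the weight $\min_{v\in X}\bigl(d(s,v)+d(t,v)\bigr)$. Let $M(X)$ be the weight of a minimum spanning tree on $A$. Replacing each of its edges by the two corresponding paths gives a Steiner tree of cost at most $c(X)+M(X)$.

Define the *gain* of a node to be $g(v)=M(X)-M(X\cup\{v\})\ge0$. Start with $X=A$. While some node has $g(v)>c(v)$, add to $X$ such a node with the least ratio $c(v)/g(v)$. Then output the Steiner tree just described. No node is added twice, so the time is polynomial.

Initially $M(X)\le(k-1)OPT$. This settles the case $OPT=0$, so scale the costs to make $OPT=1$. Let $Y$ be the node set of an optimal tree. We claim that

$$\sum_{v\in Y}g(v)\;\ge\;M(X)-M(X\cup Y)\;\ge\;M(X)-2. \tag{3}$$

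For the first inequality, let $\kappa_\theta(X)$ be the number of components of the graph on $A$ formed by the pairs of weight at most $\theta$. By Kruskal's algorithm, $M(X)=\int_0^\infty(\kappa_\theta(X)-1)\,d\theta$. Adding $v$ to $X$ adds to this graph the pairs with $d(s,v)+d(t,v)\le\theta$. Several edge sets added together reduce the number of components by at most the sum of their separate reductions, because graphic rank is submodular. Integrating over $\theta$ gives the inequality.

For the second, root the optimal tree and list the terminals in preorder. Join each consecutive pair through its lowest common ancestor, which lies in $Y$. A node is counted for a pair only if exactly one member of the pair lies in its subtree. This happens for at most two pairs, so $M(X\cup Y)\le2$.

Since $c(Y)=1$, it follows from (3) that whenever $M(X)>3$, some node of positive gain has $c(v)/g(v)\le1/(M(X)-2)<1$. Put $p(y)=1/\max\{1,y-2\}$. A step that lowers $M(X)$ from $a$ to $b$ therefore costs at most $(a-b)p(a)\le\int_b^a p(y)\,dy$. The final value $z$ of $M(X)$ is at most $3$, so $z=\int_0^z p(y)\,dy$. Altogether,

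$$c(X)+M(X)\le\int_0^{k+2}p(y)\,dy=3+\ln k. \qquad ∎$$

## 7. Conclusions and Open Problems

The proof of the $2\ln k$ bound uses one fact about an optimal solution: it joins each remaining terminal to some other one. This is why a single lemma serves for both trees and proper cut families. The proof of Theorem 6.1, by contrast, relies on all terminals lying in one tree. We do not know whether its leading constant can be achieved for every proper function.

## References

1. M. Bateni, M. Hajiaghayi, and V. Liaghat, Improved approximation algorithms for (budgeted) node-weighted Steiner problems, *in* "Proceedings of ICALP, 2013"; arXiv:1304.7530.
2. C. Chekuri, M. Hajiaghayi, G. Kortsarz, and M. R. Salavatipour, Approximation algorithms for node-weighted buy-at-bulk network design, *in* "Proceedings of SODA, 2007."
3. I. Dinur and D. Steurer, Analytical approach to parallel repetition, *in* "Proceedings of STOC, 2014."
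4. M. X. Goemans and D. P. Williamson, A general approximation technique for constrained forest problems, *SIAM J. Comput.* **24** (1995), 296–317.
5. S. Guha and S. Khuller, Improved methods for approximating node weighted Steiner trees and connected dominating sets, *Inform. and Comput.* **150** (1999), 57–74.
6. S. Guha, A. Moss, J. Naor, and B. Schieber, Efficient recovery from power outage, *in* "Proceedings of STOC, 1999."
7. K. Jain, M. Mahdian, E. Markakis, A. Saberi, and V. V. Vazirani, Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP, *J. ACM* **50** (2003), 795–824.
8. P. Klein and R. Ravi, A nearly best-possible approximation algorithm for node-weighted Steiner trees, *J. Algorithms* **19** (1995), 104–115.
9. J. Koutsoutis, J. Lerner, R. Levin, and J. Yu, Stochastic gradient meets randomized rounding: New algorithms for node-weighted Steiner problems, arXiv:2608.06807, 2026.
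10. J. Naor, D. Panigrahi, and M. Singh, Online node-weighted Steiner tree and related problems, *in* "Proceedings of FOCS, 2011."
11. V. J. Rayward-Smith and A. Clare, On finding Steiner vertices, *Networks* **16** (1986), 283–294.
12. F. D. Sahneh, S. Kobourov, and R. Spence, Approximation algorithms for priority Steiner tree problems, arXiv:2108.13544, 2021.
13. A. Zelikovsky, "Better Approximation Bounds for the Network and Euclidean Steiner Tree Problems," Technical Report CS-96-06, University of Virginia, 1996.
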